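# Ultra-Fast Exact Nearest Neighbor Search Is Impossible at Any Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the query time of nearest neighbor search among $n$ points in $\mathbb{R}^d$ on the real RAM. For a fixed approximation factor, a recent data structure [UF26] answers every query deterministically in time $d\cdot\operatorname{poly}\log n$. Exact search is known to need only about $d\log n$ linear tests, which suggests that it might be equally fast given enough space. We show that it is not. For $n\ge d^{c}$, where $c$ is an absolute constant, exact nearest neighbor search and point location among $n$ hyperplanes require query time $\Omega(d^2\log n/\log d)$, even with randomization and unlimited space. We also give a deterministic data structure with query time $\mathcal{O}(d^2\log n)$, so the query time of both problems is determined up to a factor of $\log d$. Finally, for general Euclidean norms, we prove that deterministic *approximate* search is slower than randomized search by a factor of $\Omega(d/\log d)$.

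## 1 Introduction

The *nearest neighbor* problem asks us to preprocess a set $X\subset\mathbb{R}^d$ of $n$ points so that the point closest to a query $q$ can be found quickly. It is a special case of *point location*, where we preprocess $n$ hyperplanes and must identify the cell of their arrangement containing $q$.

When a $(1+\eta)$-approximate answer suffices, very fast queries have been available since [IM98, KOR98]. Recently, [UF26] obtained deterministic query time $d\cdot\operatorname{poly}(\log n,\eta^{-1})$. That algorithm runs $\Theta(d\log n)$ small searches. Done naively, each would cost at least $d$ operations, and the algorithm saves this factor by sharing work among them.

This paper concerns exact search, with no restriction on space [Cla88, Mei93]. Two guarantees are known for point location:

- **[EHKS20]:** Query time $\mathcal{O}(d^3\log n)$, improving the $\mathcal{O}(d^5\log n)$ bound of [Mei93].
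- **[HKLM20]:** A randomized algorithm making $\mathcal{O}(d\log^2 d\log n)$ linear tests. Each test takes $\mathcal{O}(d)$ operations.

The classical lower bound methods give much less. Counting cells or faces gives $\Omega(d\log n)$ for $n\gg d$ (see [Ben83, GKV97]). Counting the real parameters needed to describe one face, in the style of Motzkin and Belaga (see [BCS97, Chapter 5]), gives $\Omega(d^2)$ for deterministic algorithms.

The question is whether the roughly $d\log n$ tests of an exact search can share their work, as the searches in [UF26] do. In other words, is the optimal query time the sum $d^2+d\log n$, or the product $d^2\log n$?

### 1.1 Our results

We show that it is the product, up to a factor of $\log d$.

We work with *computation trees* [Ben83]. One step loads an arbitrary real constant, applies one of $+,-,\times,/,\sqrt{\ }$ to coordinates of $q$ or earlier values, or branches on the sign of a value. Undefined operations return $0$. Leaves carry answers, and the query time is the depth. A randomized algorithm is a distribution over trees.

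The trees may depend arbitrarily on the database. Hence a lower bound applies to every real RAM data structure, whatever its space and preprocessing time. As usual, rounding a real number to an integer is not a unit-cost operation.

**Theorem 1.1.** *There is an absolute constant $c$ such that the following holds for all $d\ge6$ and $n\ge d^c$. There exist a set $X\subset\mathbb{Q}^d$ of size $n$ and a number $\eta>0$ such that every randomized algorithm that returns, for each query, a $(1+\eta)$-approximate nearest neighbor in $X$ with probability at least $2/3$ has query time*
$$\Omega\!\left(\frac{d^2\log n}{\log d}\right).$$
*The same bound holds for point location among $n$ hyperplanes, and for deciding membership in an intersection of $n$ halfspaces.*

To our knowledge, this is the first lower bound for these problems that exceeds $d^2+d\log n$. For example, when $n=2^d$ it is nearly cubic in $d$, while both classical bounds are quadratic. The hard instance has very long coordinates, and $\eta$ is correspondingly tiny.

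**Theorem 1.2.** *For any $n$ hyperplanes or $n$ points in $\mathbb{R}^d$, there is a data structure of size $n^{\mathcal{O}(d^2)}$ that answers every point location query or exact nearest neighbor query deterministically in time $\mathcal{O}(d^2\log n)$.*

Theorem 1.1 shows that approximation is essential to [UF26]. Our last result shows that the choice of coordinates is essential too.

**Theorem 1.3.** *Let $d\ge4$, let $m=\lfloor d/2\rfloor$, and let $\gamma>1$ be rational. There exist an invertible matrix $A$ and $m$ points in $\mathbb{R}^d$ for which deterministic $\gamma$-approximate nearest neighbor search in the norm $\|Aq\|_2$ requires query time at least $2m(m-1)/(\gamma+1)^2$. For fixed $\gamma$, randomized query time $\mathcal{O}(d\log d)$ suffices.*

### 1.2 Our techniques

**Outline of the hard instance.** Parameter counting stops at $d^2$ because a single face is described by $\mathcal{O}(d^2)$ numbers. We instead count the parameters that an algorithm must use *on its way* to the face.

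Let $\tau$ be a positive infinitesimal and let $m=\Theta(d)$. Infinitesimal adversaries have been used for decision trees before, e.g., in [Eri99]. The query contains a vector $r\in\mathbb{R}^m$ and $m$ coordinates of the form
$$x_j=\sum_i\sigma^j_i\,\tau^i\,\langle g,r\rangle .$$
Here $\sigma^j$ is a hidden bit string, and $g$ is a generic vector that depends on $j$ and on the preceding bits. Each $1$ in $\sigma^j$ hides all later bits until a new dense inner product has been subtracted. A second coordinate $y_j$ puts the instance in convex position.

**Why the strings are sparse.** If the bits were unbiased, sharing work would succeed: a single weighted sum of the $m$ residuals would reveal the next bit of every string. We therefore make each bit equal to $1$ with probability $1/m^2$. The next $1$'s of different strings then typically occur at different scales, and the largest masks the others. With $n$ hyperplanes we can afford $\Theta(\log n/\log d)$ ones per string.

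**Charging the algorithm.** We expose the strings bit by bit, only as far as needed to decide each test. Suppose that a test forces us to expose a $1$. We show that, usually, the lowest-order part of the test then vanishes on a subspace defined by the corresponding generic vectors.

Each such event contributes $m$ to the transcendence degree of one field: the residue field of the constants on the computation path and of the final face. By Abhyankar's inequality, this degree is at most $T+\mathcal{O}(d^2)$ for a path of length $T$. A correct algorithm must expose $\Omega(d\log n/\log d)$ ones, which gives Theorem 1.1.

**A matching data structure.** We follow the sample-and-infer approach of [KLM18, KLM19]. A maximum-volume basis, as in [AK08], shows that approximate ratios among $\mathcal{O}(d)$ sampled values determine half of all signs. As in [UF26], sign-pattern counting and uniform convergence make one sample work for all queries. Fredman's weighted search [Fre76] then finds the ratios in $\mathcal{O}(d^2)$ time.

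**Fooling a deterministic algorithm.** It is known that randomness can help algebraic tests [BKL93]. To prove this for approximate search, we construct a field automorphism that fixes every constant on a short path but moves the query close to a different database point.

## 2 The Lower Bound for Exact Search

**Notations.** We write $[n]=\{1,\dots,n\}$. For a string $u$, we write $u_{<i}$ for its prefix of length $i-1$.

Let $\mathbb{K}$ be the field of Puiseux series in $\tau$ with real coefficients. It is real closed, and the sign of a series is the sign of its lowest-order coefficient [BPR06, Chapter 2]. A series $a$ is *bounded* if it has no negative powers of $\tau$. Its *residue* $\bar a\in\mathbb{R}$ is then its constant term.

For a nonzero polynomial $F$ over $\mathbb{K}$, there is a unique power of $\tau$ that scales $F$ to have bounded coefficients whose residues are not all zero. We write $\operatorname{in}(F)$ for the real polynomial formed by these residues. Note that $\operatorname{in}(FG)=\operatorname{in}(F)\operatorname{in}(G)$.

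Computation trees make sense over $\mathbb{K}$, with constants and queries in $\mathbb{K}$. The *shape* of a tree is the tree with the values of its constants erased. For a given depth, dimension, and finite answer set, there are finitely many shapes.

### 2.1 Algebraic tools

**Theorem 2.1** (Tarski; see [BPR06, Chapter 2])**.** *Every first-order formula in the language of ordered fields is equivalent, simultaneously over all real closed fields, to a Boolean combination of sign conditions on integer polynomials in its free variables.*

**Claim 2.2.** *Let $\Phi$ be such a formula, and let $g$ be a tuple of algebraically independent reals. If $\Phi(g,\tau)$ holds in $\mathbb{K}$, then $\Phi(g^*,t^*)$ holds in $\mathbb{R}$ for some rational $g^*$ and some rational $t^*>0$.*

*Proof.* By Theorem 2.1, $\Phi$ depends only on the signs of finitely many nonzero integer polynomials $P$. By independence, each $P(g,t)$ is a nonzero polynomial in $t$. For small real $t>0$, it therefore has the same nonzero sign as $P(g,\tau)$. These signs persist in a neighborhood of $(g,t)$, which contains a rational point. □

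The next lemma is a special case of Abhyankar's inequality (see [EP05]).

**Lemma 2.3.** *Let $K\subset\mathbb{K}$ be the field generated by the rational powers of $\tau$ and $k$ further elements. Let $\bar K\subset\mathbb{R}$ be the field of residues of its bounded elements. Then $\operatorname{trdeg}(\bar K/\mathbb{Q})\le k$.*

*Proof.* Let $K_0$ be the field generated by the rational powers of $\tau$. Its elements are series with rational coefficients. Any $k+1$ bounded elements of $K$ satisfy a nonzero polynomial $P$ over $K_0$. Their residues satisfy the nonzero rational polynomial $\operatorname{in}(P)$. □

**Lemma 2.4.** *Let $E\subseteq\mathbb{R}$ be a field. Let $Q$ be a nonzero polynomial over $E$ in $\rho=(\rho_1,\dots,\rho_m)$, $z$, $z'$, and possibly other variables. Suppose that $Q$ vanishes identically under the substitution $z=\langle g,\rho\rangle$, $z'=\langle g',\rho\rangle$, where $g,g'\in\mathbb{R}^m$. Then $\operatorname{trdeg}(E(g,g')/E)\le m$.*

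*Proof.* First suppose that $Q$ already vanishes under $z=\langle g,\rho\rangle$. Assign rational values to all variables except $z$, so that $Q$ remains a nonzero polynomial in $z$. Then $\langle g,\rho\rangle$ is a root of it, and so is algebraic over $E$. We can do this for $m$ linearly independent values of $\rho$. Hence all entries of $g$ are algebraic over $E$.

Otherwise, substituting $z=\langle g,\rho\rangle$ gives a nonzero polynomial over $E(g)$ that vanishes under $z'=\langle g',\rho\rangle$. By the same argument, $g'$ is algebraic over $E(g)$. The bound follows in both cases. □

### 2.2 Construction of the hard instance

We set
$$m=\lfloor d/3\rfloor,\qquad L=\left\lfloor\frac{\log n}{204\log d}\right\rfloor,\qquad \ell=Lm^2,\qquad p=\frac1{m^2},\qquad T=\left\lfloor\frac{\ell}{1000}\right\rfloor .$$
We have $m\ge2$, and we choose $c$ so that $L\ge1000$. Queries are written $q=(r,x,y)$, with $m$ coordinates in each part. Any remaining coordinates are always zero.

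For every $j\in[m]$ and every binary string $v$ of length less than $\ell$, fix vectors $g_{j,v},g'_{j,v}\in(1,2)^m$. We choose them so that all their entries together are algebraically independent over $\mathbb{Q}$. For a binary string $u$ of length at most $\ell$, define
$$\xi_u=\sum_i u_i\tau^i,\qquad a_{j,u}=\sum_i u_i\tau^i g_{j,u_{<i}},\qquad b_{j,u}=\sum_i u_i\left(2\xi_{u_{<i}}\tau^i g_{j,u_{<i}}+\tau^{2i}g'_{j,u_{<i}}\right).$$
If every $g$ and $g'$ were the scalar $1$, then $(a_{j,u},b_{j,u})$ would be the point $(\xi_u,\xi_u^2)$ on a parabola. Our halfspaces correspond to its tangents.

**The halfspaces.** Call $\sigma\in\{0,1\}^\ell$ *light* if it has at most $100L$ ones. Let $H$ consist of the linear forms
$$h_{j,\sigma}(q)=y_j-\langle b_{j,\sigma},r\rangle-2\xi_\sigma\big(x_j-\langle a_{j,\sigma},r\rangle\big),\qquad j\in[m],\ \sigma\text{ light}.$$
We say that $q$ is *inside* if $h(q)>0$ for all $h\in H$.

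Under independent bits of mean $p$, each light string has probability at least $p^{100L}(1-p)^\ell\ge m^{-200L}4^{-L}\ge m^{-202L}$. Thus $|H|\le m^{202L+1}<n$.

**The random query.** Let $N$ be an integer to be specified in Section 2.3. We sample the following independently:

- a uniform vector $r\in[N]^m$;
- strings $\sigma^1,\dots,\sigma^m\in\{0,1\}^\ell$, with independent bits of mean $p$;
- signs $s_1,\dots,s_m\in\{\pm1\}$, each equal to $-1$ with probability $1/m$.

The query is $q=(r,x,y)$, where
$$x_j=\langle a_{j,\sigma^j},r\rangle,\qquad y_j=\langle b_{j,\sigma^j},r\rangle+s_j\tau^{2\ell+1}.\tag{1}$$

**Claim 2.5.** *Let $\sigma\in\{0,1\}^\ell$, $i\in[\ell]$, and $v=\sigma_{<i}$. Then*
$$a_{j,\sigma}=a_{j,v}+\tau^i\alpha,\qquad b_{j,\sigma}=b_{j,v}+2\xi_v\tau^i\alpha+\tau^{2i}\beta$$
*for bounded vectors $\alpha,\beta$ with $\bar\alpha=\sigma_ig_{j,v}$ and $\bar\beta=\sigma_ig'_{j,v}$.*

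*Proof.* The identities hold with
$$\alpha=\sum_{k\ge i}\sigma_k\tau^{k-i}g_{j,\sigma_{<k}},\qquad \beta=\tau^{-2i}\sum_{k\ge i}\sigma_k\left(2(\xi_{\sigma_{<k}}-\xi_v)\tau^kg_{j,\sigma_{<k}}+\tau^{2k}g'_{j,\sigma_{<k}}\right).$$
The difference $\xi_{\sigma_{<k}}-\xi_v$ is zero for $k=i$, and is a bounded multiple of $\tau^i$ for $k>i$. So both vectors are bounded, and only the terms with $k=i$ contribute to their residues. □

**Claim 2.6.** *No form in $H$ vanishes at the query in Eq. (1). The query is inside if and only if $s_j=+1$ for every $j$ such that $\sigma^j$ is light.*

*Proof.* If $\sigma=\sigma^j$, then $h_{j,\sigma}(q)=s_j\tau^{2\ell+1}$. Otherwise, let $i$ be the first position where the two strings differ, and let $v$ be their common prefix. Let $\alpha,\beta$ and $\alpha^*,\beta^*$ be the vectors of Claim 2.5 for $\sigma^j$ and $\sigma$, respectively. Then
$$\tau^{-2i}h_{j,\sigma}(q)=\langle\beta-\beta^*,r\rangle-2\tau^{-i}(\xi_\sigma-\xi_v)\langle\alpha-\alpha^*,r\rangle+s_j\tau^{2\ell+1-2i}.$$
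The residue of the right side is $\langle g'_{j,v},r\rangle$ if $\sigma_i=0$, and $\langle2g_{j,v}-g'_{j,v},r\rangle$ if $\sigma_i=1$. Both are positive. □

### 2.3 Exposing the query bit by bit

Fix a tree over $\mathbb{K}$ of depth at most $T$ whose leaves answer "inside" or "outside". Consider a test node $\nu$. By Theorem 2.1, its outcome is determined by the signs of finitely many integer polynomials in $q$ and the constants loaded above $\nu$. These polynomials depend only on the shape. Substituting the constants gives a finite set $\mathcal{P}_\nu\subset\mathbb{K}[q]$.

Let $\Delta\ge1$ bound the sum of the degrees of these polynomials, over all nodes of all shapes of depth at most $T$. We set $N=100\Delta\cdot3^T\cdot2^{(\ell+2)m}$. This choice does not depend on the tree.

A *state* consists of a binary string $v_j$ of length at most $\ell$ for each $j\in[m]$, together with a sign $s_j$ whenever $|v_j|=\ell$. An index $j$ is *finished* if $|v_j|=\ell$, and *active* otherwise.

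Given a state, we substitute into $\mathcal{P}_\nu$ as follows. We replace $r$ by a vector of indeterminates $\rho$. For finished $j$, we use Eq. (1) with $v_j$ and $\rho$ in place of $\sigma^j$ and $r$. For active $j$, we put $i=|v_j|+1$ and use new indeterminates $z_j,z'_j$:
$$x_j=\langle a_{j,v_j},\rho\rangle+\tau^iz_j,\qquad y_j=\langle b_{j,v_j},\rho\rangle+2\xi_{v_j}\tau^iz_j+\tau^{2i}z'_j.\tag{2}$$

Let $F$ be the product of those polynomials that remain nonzero, and let $f=\operatorname{in}(F)$. An empty product is $1$. For a set $J$ of active indices, let $f_J$ be obtained from $f$ by setting $z_k=z'_k=0$ for all $k\notin J$. In particular, $f_\emptyset\in\mathbb{R}[\rho]$.

We call $r$ *regular* if $f_\emptyset(r)\ne0$ for every node and state for which $f_\emptyset$ is a nonzero polynomial. There are at most $3^T$ test nodes and at most $2^{(\ell+2)m}$ states. By the Schwartz–Zippel lemma and a union bound, $r$ is regular with probability at least $0.99$.

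For regular $r$, we follow the computation using Algorithm 1, which appears only in the analysis. To *expose* an active index $j$ means to append the next bit of $\sigma^j$ to $v_j$, and to read $s_j$ if $j$ becomes finished.

**Algorithm 1** Exposure process

1. Start at the root, with every $v_j$ empty.
2. Advance to the next test node or leaf. **If** it is a leaf, stop.
3. Form $f$ from the current node and state.
4. **If** $f_\emptyset$ is the zero polynomial, make a *single step*: choose an inclusion-minimal $J$ with $f_J\neq0$, and expose its smallest index.
5. **Otherwise**, make a *full step*: expose every active index. If none of the new bits is $1$, move to the child that $q$ takes.
6. Go to Line 2.

The set $J$ on Line 4 exists because $f\ne0$, and it is nonempty. Every step exposes a bit or moves down the tree, so the process terminates.

**Claim 2.7.** *The child taken on Line 5 is determined by $r$ and the exposed data.*

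*Proof.* Consider the state just before the full step. The next bit of every active index is $0$. By Claim 2.5, the true query is obtained from Eq. (2) by setting $\rho=r$ and giving every $z_j,z'_j$ a bounded value of residue zero.

Polynomials that became identically zero under the substitution vanish at $q$. Each remaining polynomial $P$ is a factor of $F$, so regularity gives $\operatorname{in}(P)(r,0,0)\ne0$. The sign of this number is the sign of $P$ at the true query. These signs determine the test. □

Thus the process depends only on $r$ and what it has exposed. Conditioned on its history, all unexposed bits and signs are independent and retain their original distributions.

We call a single step *good* if the exposed bit is $1$ and the next bit of every other active index is $0$. This definition does not expose those other bits. The following lemma is the core of the proof.

**Lemma 2.8.** *Every run has at most $(T+2m^2)/m$ good steps.*

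*Proof.* Fix the run and all strings $\sigma^k$. Let $K$ be generated by the rational powers of $\tau$, the constants on the path of $q$, and the $2m^2$ entries of the vectors $a_{k,\sigma^k}$ and $b_{k,\sigma^k}$. By Lemma 2.3,
$$\operatorname{trdeg}(\bar K/\mathbb{Q})\le T+2m^2.\tag{3}$$

Consider a good step, with set $J$ and exposed index $j$. All notation refers to the state just before this step. Write $g=g_{j,v_j}$ and $g'=g'_{j,v_j}$.

**Recentering.** For every active $k$, replace $a_{k,v_k}$ and $b_{k,v_k}$ in Eq. (2) by $a_{k,\sigma^k}$ and $b_{k,\sigma^k}$, leaving $\xi_{v_k}$ unchanged. Apply this modified substitution to the members of $\mathcal{P}_\nu$ that gave the factors of $F$, and call their product $G$. All coefficients of $G$ lie in $K$. By Claim 2.5,
$$G(\rho,z,z')=F\big(\rho,\ (z_k+\langle\alpha_k,\rho\rangle)_k,\ (z'_k+\langle\beta_k,\rho\rangle)_k\big)$$
for bounded vectors $\alpha_k,\beta_k$.

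Since the step is good, $(\bar\alpha_j,\bar\beta_j)=(g,g')$, and all other residues are zero. This change of variables and its inverse both have bounded coefficients. Hence $\operatorname{in}(G)$ is obtained from $f$ by the shift
$$z_j\mapsto z_j+\langle g,\rho\rangle,\qquad z'_j\mapsto z'_j+\langle g',\rho\rangle .$$
Moreover, $\operatorname{in}(G)$ has coefficients in $\bar K$.

**Recovering parameters.** Set $z_k=z'_k=0$ in $\operatorname{in}(G)$ for all $k\notin J$, and call the result $Q$. It is a shift of $f_J$, so it is nonzero. Substituting $z_j=-\langle g,\rho\rangle$ and $z'_j=-\langle g',\rho\rangle$ into $Q$ gives $f_{J\setminus\{j\}}$, which is zero by the minimality of $J$. Lemma 2.4 now gives
$$\operatorname{trdeg}(\bar K(g,g')/\bar K)\le m.\tag{4}$$

**Counting.** Suppose there are $k$ good steps. They involve distinct pairs $(j,v_j)$, and hence $2mk$ algebraically independent reals. The field $\bar K$ is the same for all of them. By Eqs. (3) and (4),
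$$2mk\le T+2m^2+mk,$$
which is the claimed bound. □

**Lemma 2.9.** *For every regular $r$, the expected number of exposed bits is at most $0.008\,m\ell$.*

*Proof.* We have $(1-p)^m\ge1-mp\ge1/2$. So, conditioned on the history, each single step is good with probability at least $p/2$. By Lemma 2.8 and linearity of expectation, the expected number of single steps is at most
$$\frac2p\cdot\frac{T+2m^2}{m}=2m(T+2m^2).$$

Each full step moves down the tree with conditional probability at least $1/2$, and there are at most $T$ such moves. Hence there are at most $2T$ full steps in expectation, each exposing at most $m$ bits.

The expected total is at most $4m(T+m^2)$. The lemma follows because $T$ and $m^2$ are both at most $\ell/1000$. □

**Corollary 2.10.** *The tree errs on the random query with probability at least $0.04$.*

*Proof.* Let $\mathcal{E}$ be the event that $r$ is regular and that, at the end of Algorithm 1, the following hold:

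(a). every finished index $j$ has $s_j=+1$;

(b). at least $m/2$ indices $j$ are active and have $\sigma^j$ light.

All signs are positive with probability $(1-1/m)^m\ge1/4$. By Lemma 2.9 and Markov's inequality, more than $m/4$ indices finish with probability at most $0.032$. Each string has $L$ ones in expectation, so it fails to be light with probability at most $0.01$. Thus more than $m/4$ strings fail to be light with probability at most $0.04$. Including the regularity of $r$,
$$\mathbb{P}[\mathcal{E}]\ge0.25-0.032-0.04-0.01=0.168 .$$

Now condition on $r$, all the strings, and the exposed signs, and suppose that $\mathcal{E}$ holds. The answer of the tree is fixed. By Claim 2.6, the query is inside exactly when $k$ particular unexposed signs are positive, where $m/2\le k\le m$. This has probability $(1-1/m)^k\in[1/4,3/4]$. The error probability is therefore at least $0.168/4>0.04$. □

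### 2.4 From infinitesimals to a rational database

*Proof of Theorem 1.1.* The query distribution has finitely many outcomes, each with rational probability. The queries and the forms in $H$ have coordinates that are integer polynomials in $\tau$ and the entries of the vectors $g_{j,v},g'_{j,v}$. There are also only finitely many tree shapes.

Consequently, the following is a first-order statement about these parameters: no form in $H$ vanishes at any query in the support, and for every shape of depth at most $T$ and all values of its constants, the error probability is at least $0.04$. The statement holds in $\mathbb{K}$ by Claim 2.6 and Corollary 2.10. By Claim 2.2, it holds in $\mathbb{R}$ for some rational parameters, which we now fix.

Suppose that a randomized algorithm of depth $T_0$ decides membership with error at most $1/3$. By Hoeffding's inequality, the majority of $61$ independent runs has error at most $e^{-61/18}<0.04$. Averaging gives a deterministic tree of depth $61T_0$ with error below $0.04$ on our distribution. Therefore
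$$T_0>T/61=\Omega(d^2\log n/\log d).$$
The cell of $q$ in the arrangement of $H$ determines membership, so the bound also holds for point location.

For nearest neighbor search, let $o=(0,0,\mathbf{1})$, so that $h(o)=1$ for every $h\in H$. Identify each form with its coefficient vector. Let $X$ consist of $o$ and its reflections $o_h=o-2h/\|h\|_2^2$. Then
$$\|q-o_h\|_2^2-\|q-o\|_2^2=\frac{4h(q)}{\|h\|_2^2}.$$
So $o$ is the unique nearest neighbor of each inside query in the support, and it is not a nearest neighbor of any other query in the support. The support is finite, so the same holds for $(1+\eta)$-approximate neighbors when $\eta$ is small enough. Adding distant points makes $|X|=n$. □

## 3 Our Data Structure

Exact nearest neighbor search reduces to point location among the $\binom n2$ bisectors. By appending a coordinate $1$ to $q$, we may assume that the hyperplanes are given by a set $H$ of nonzero linear forms. We again denote the dimension by $d$.

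Each round of the query algorithm will determine the signs of half of the remaining forms in $\mathcal{O}(d^2)$ time. We use the same two tools as [UF26].

**Theorem 3.1** ([VC71, BEHW89])**.** *For a set family of VC-dimension $\nu$, take at least $C_0(\nu+\log(2/\delta))$ independent samples, where $C_0$ is an absolute constant. With probability at least $1-\delta$, every set in the family has empirical measure within $1/4$ of its true measure.*

**Theorem 3.2** ([AS88])**.** *Any $k\ge d$ linear forms on $\mathbb{R}^d$ realize at most $(8ek/d)^d$ sign vectors.*

### 3.1 One sample for all queries

**Definition 3.3.** *A linearly independent list $B$ of forms* controls *a form $h$ at $q$ if $h=\sum_{b\in B}a_bb$ for coefficients satisfying*
$$\sum_{b\in B}|a_bb(q)|\le d\,|h(q)|.$$

In other words, computing $h(q)$ from the values of $B$ involves little cancellation.

**Claim 3.4.** *For every list $S$ and every $q$, some independent sublist of $S$ controls all members of $S$ at $q$.*

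*Proof.* For $\varepsilon>0$, choose a basis $B\subseteq S$ of $\operatorname{span}(S)$ that maximizes $|\det B|/\prod_{b\in B}(|b(q)|+\varepsilon)$. Replacing $b$ by $h=\sum a_bb\in S$ multiplies the determinant by $a_b$. Maximality therefore gives
$$|a_b|(|b(q)|+\varepsilon)\le|h(q)|+\varepsilon .$$
Some basis is chosen for arbitrarily small $\varepsilon$. It satisfies $|a_bb(q)|\le|h(q)|$ for all $b\in B$ and $h\in S$. □

**Lemma 3.5.** *There is a list $S=(h_1,\dots,h_s)$ of $s=\mathcal{O}(d)$ members of $H$ such that, for every $q$, some independent sublist controls at least $3/4$ of $H$ at $q$.*

*Proof.* Fix an independent list $B$, and consider the sets $\{h:B\text{ controls }h\text{ at }q\}$ as $q$ varies. Fix one of the $2^{|B|}$ possibilities for which of the values $b(q)$ are nonnegative. Then whether $h$ is controlled depends only on the signs of two linear forms in $q$. By Theorem 3.2, a shattered set of size $\nu\ge d$ satisfies $2^\nu\le2^d(16e\nu/d)^d$. So the VC-dimension is $\mathcal{O}(d)$.

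Sample $S$ uniformly with replacement. There are at most $(es/d)^d$ index sets $I\subseteq[s]$ of size at most $d$. For each, condition on $B=(h_i)_{i\in I}$. If $B$ is independent, apply Theorem 3.1 to the remaining samples with $\delta=\frac12(es/d)^{-d}$. This is allowed when $s/d$ is a sufficiently large constant.

By a union bound, some $S$ satisfies all these conclusions. For any $q$, the sublist from Claim 3.4 controls all the remaining samples, and hence at least $3/4$ of $H$. □

### 3.2 Inferring half of the signs

Let $\Lambda=\{k/(2d^2):k\in[2d^2]\}$. Consider an independent sublist $B=(h_i)_{i\in I}$ and distinct $i,k\in I$. Each $h=\sum_{i'\in I}a_{i'}h_{i'}\in H$ with $a_ia_k\ne0$ contributes the *critical values* $\lambda|a_k/a_i|$, for $\lambda\in\Lambda$.

There are at most $2d^2|H|$ critical values, counted with multiplicity. Select at most $8d^4$ of them, so that each open interval in the complement of the selected values contains at most $|H|/(4d^2)$ critical values. Let $\Theta_{ik}$ be the union of the selected values over all $B$. Then $|\Theta_{ik}|=2^{\mathcal{O}(d)}$.

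The *profile* of $q$ consists of the signs of all $h_i(q)$, and the signs of all $|h_i(q)|-\theta|h_k(q)|$ with $\theta\in\Theta_{ik}$.

**Lemma 3.6.** *Every profile determines the signs of at least half of $H$.*

*Proof.* Fix $q$, and take $B=(h_i)_{i\in I}$ from Lemma 3.5. For distinct $i,k\in I$ with $h_i(q)h_k(q)\ne0$, the ratio $|h_i(q)/h_k(q)|$ is either a selected value or lies in one of the open intervals. In the latter case, discard each form that contributes a critical value in that interval. We discard at most $|H|/4$ forms in total, so at least $|H|/2$ controlled forms remain.

Let $h=\sum_{i\in I}a_ih_i$ be one of them, and let $q'$ have the same profile as $q$. Put $u_i=a_ih_i(q)$ and $u'_i=a_ih_i(q')$. Then $u_i$ and $u'_i$ have the same sign. Since $h$ was not discarded, so do $|u_i|-\lambda|u_k|$ and $|u'_i|-\lambda|u'_k|$, for all $i,k\in I$ and $\lambda\in\Lambda$.

If $u=0$, then $h(q)=h(q')=0$. Otherwise, let $k$ maximize $|u_k|$. Taking $\lambda=1$ shows that $k$ also maximizes $|u'_k|$. Each ratio $u_i/|u_k|$ is then within $1/(2d^2)$ of $u'_i/|u'_k|$. Summing over $i$ gives
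$$\left|\frac{h(q)}{|u_k|}-\frac{h(q')}{|u'_k|}\right|\le\frac1{2d}.$$
Control gives $|h(q)|/|u_k|\ge1/d$, so $h(q)$ and $h(q')$ have the same sign. □

### 3.3 Efficient query step

**Lemma 3.7.** *The profile of $q$ can be found by a tree of depth $\mathcal{O}(d^2)$.*

*Proof.* A profile is determined by the signs of $2^{\mathcal{O}(d)}$ linear forms. By Theorem 3.2, the number $W$ of profiles is $2^{\mathcal{O}(d^2)}$.

First compute all $h_i(q)$ and their signs, in $\mathcal{O}(d^2)$ steps. Then apply the method of [Fre76] to each ordered pair $(i,k)$ whose values are both nonzero. Each profile consistent with the tests so far assigns the ratio $|h_i(q)/h_k(q)|$ a position, which is either a member of $\Theta_{ik}$ or an interval of its complement.

With at most two comparisons, test whether the true position is below, equal to, or above the median of these positions. This either completes the pair or eliminates at least half of the consistent profiles. Repeat until the pair is complete. The total number of comparisons is at most $2s^2+2\log_2W=\mathcal{O}(d^2)$, and each takes $\mathcal{O}(1)$ steps. □

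*Proof of Theorem 1.2.* At each leaf of the tree from Lemma 3.7, repeat the construction on the forms whose signs are still undetermined. By Lemma 3.6, there are $\mathcal{O}(\log n)$ rounds. The resulting tree has depth $\mathcal{O}(d^2\log n)$, and hence size $n^{\mathcal{O}(d^2)}$. We store it as a linked structure, with the cell identifier or nearest neighbor at each leaf. □

## 4 Deterministic Queries in Other Euclidean Norms

We now prove Theorem 1.3. Write $q=(r,x)\in\mathbb{K}^m\times\mathbb{K}^m$. If $d$ is odd, the extra coordinate is zero in all points considered, and $A$ leaves it unchanged. Let $G$ be an $m\times m$ matrix with algebraically independent real entries. We define
$$A(r,x)=\left(\tau r,\ \frac{x-Gr}{\tau}\right),\qquad p_j=(0,\tau e_j)\quad\text{for }j\in[m].$$
Note that $Ap_j=(0,e_j)$.

**Lemma 4.1.** *For any $w_1,\dots,w_t\in\mathbb{K}$, there is a subspace $V\subseteq\mathbb{R}^{m\times m}$ of codimension at most $t$ with the following property. For every $Z\in V$, some automorphism $\phi$ of the ordered field $\mathbb{K}$ fixes all $w_i$, and $(\phi(G)-G)/\tau$ is bounded with residue $Z$.*

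*Proof.* The partial derivatives $\partial_{jk}=\partial/\partial G_{jk}$ on $\mathbb{Q}(G)$ extend to derivations of the field $\mathbb{R}$. Let them act coefficientwise on $\mathbb{K}$. For $Y\in\mathbb{K}^{m\times m}$, put $D_Y=\sum_{j,k}Y_{jk}\partial_{jk}$, so that $D_YG=Y$.

The matrices $Y$ with $D_Yw_i=0$ for all $i$ form a $\mathbb{K}$-linear space of codimension at most $t$. Let $V$ consist of the residues of its bounded members. By Cramer's rule, normalizing a basis on a maximal minor of largest absolute value gives a bounded basis containing an identity submatrix. Its residues are linearly independent, so $V$ has codimension at most $t$.

For bounded $Y$ in this space, the derivation $\tau D_Y$ raises the order in $\tau$ by at least one. Hence
$$\phi=\sum_{k\ge0}\frac{(\tau D_Y)^k}{k!}$$
is well defined on $\mathbb{K}$. By the Leibniz rule, it is an automorphism, with inverse obtained by replacing $Y$ with $-Y$. It preserves lowest-order terms, and therefore signs. Finally, it fixes every $w_i$, and $\phi(G)-G-\tau Y$ is a bounded multiple of $\tau^2$. □

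*Proof of Theorem 1.3.* Suppose that a tree of depth $t$ over $\mathbb{K}$ is correct on all queries. Consider the queries $(r,Gr)$ with $r=(1,i,\dots,i^{m-1})$, for $i=1,2,\dots$. Some $m$ of them reach the same leaf. Let $p_k$ be its answer, and apply Lemma 4.1 to the constants on its path.

For each of these $m$ vectors $r$, let $Vr=\{Zr:Z\in V\}$ and $U_r=(Vr)^\perp$. The space $\{ur^{\mathsf T}:u\in U_r\}$ lies in $V^\perp$. The vectors $r$ are linearly independent, so these spaces form a direct sum. Hence some $r$ satisfies
$$\sum_{j=1}^m\operatorname{dist}(e_j,Vr)^2=\dim U_r\le\frac tm .$$
So there are $j\ne k$ and $Z\in V$ with
$$\|Zr-e_j\|_2\le\delta:=\sqrt{\frac{t}{m(m-1)}}.$$

Let $\phi$ be the automorphism for $Z$. It commutes with all operations, preserves signs, and fixes the constants on the path. Thus the query $q'=(r,\phi(G)r)$ follows the same path and also receives the answer $p_k$.

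The residue of $Aq'$ is $(0,Zr)$. The distance from $q'$ to $p_j$ therefore has residue at most $\delta$, while its distance to $p_k$ has residue at least $\sqrt2-\delta$. Correctness gives $\gamma\delta\ge\sqrt2-\delta$, that is,
$$t\ge\frac{2m(m-1)}{(\gamma+1)^2}.$$
The statement that no shallower tree is correct on all queries is first-order in $(G,\tau)$. Claim 2.2 transfers it to a rational instance over $\mathbb{R}$.

For the randomized bound, let $\Pi$ be a Gaussian matrix with $\mathcal{O}_\gamma(\log d)$ rows, and precompute $\Pi A$ and all $\Pi Ap_j$. Given $q$, compute $\Pi Aq$ and scan the $m$ projected points. This takes $\mathcal{O}_\gamma(d\log d)$ steps. By the Johnson–Lindenstrauss lemma, as used in [IM98], it returns a $\gamma$-approximate nearest neighbor with probability at least $2/3$. □

**AI Disclosure:** This paper was written by an AI system (Claude). Its proofs have not been independently refereed.

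## References

[AK08] Baruch Awerbuch and Robert Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

[AS88] Noga Alon and Edward R. Scheinerman. Degrees of freedom versus dimension for containment orders. *Order*, 5(1), 1988.

[BCS97] Peter Bürgisser, Michael Clausen, and M. Amin Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[BEHW89] Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

[Ben83] Michael Ben-Or. Lower bounds for algebraic computation trees. In *STOC*, 1983.

[BKL93] Peter Bürgisser, Marek Karpinski, and Thomas Lickteig. On randomized semi-algebraic test complexity. *Journal of Complexity*, 9(2), 1993.

[BPR06] Saugata Basu, Richard Pollack, and Marie-Françoise Roy. *Algorithms in Real Algebraic Geometry*. Second edition, Springer, 2006.

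[Cla88] Kenneth L. Clarkson. A randomized algorithm for closest-point queries. *SIAM Journal on Computing*, 17(4), 1988.

[EHKS20] Esther Ezra, Sariel Har-Peled, Haim Kaplan, and Micha Sharir. Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location. *Discrete & Computational Geometry*, 64, 2020. arXiv:1712.02913.

[EP05] Antonio J. Engler and Alexander Prestel. *Valued Fields*. Springer, 2005.

[Eri99] Jeff Erickson. Lower bounds for linear satisfiability problems. *Chicago Journal of Theoretical Computer Science*, 1999.

[Fre76] Michael L. Fredman. How good is the information theory bound in sorting? *Theoretical Computer Science*, 1(4), 1976.

[GKV97] Dima Grigoriev, Marek Karpinski, and Nicolai Vorobjov. Lower bound on testing membership to a polyhedron by algebraic decision and computation trees. *Discrete & Computational Geometry*, 17(2), 1997.

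[HKLM20] Max Hopkins, Daniel Kane, Shachar Lovett, and Gaurav Mahajan. Point location and active learning: Learning halfspaces almost optimally. In *FOCS*, 2020. arXiv:2004.11380.

[IM98] Piotr Indyk and Rajeev Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *STOC*, 1998.

[KLM18] Daniel M. Kane, Shachar Lovett, and Shay Moran. Generalized comparison trees for point-location problems. In *ICALP*, 2018. arXiv:1804.08237.

[KLM19] Daniel M. Kane, Shachar Lovett, and Shay Moran. Near-optimal linear decision trees for k-SUM and related problems. *Journal of the ACM*, 66(3), 2019. arXiv:1705.01720.

[KOR98] Eyal Kushilevitz, Rafail Ostrovsky, and Yuval Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. In *STOC*, 1998.

[Mei93] Stefan Meiser. Point location in arrangements of hyperplanes. *Information and Computation*, 106(2), 1993.

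[UF26] *Ultra-Fast Deterministic Approximate Near Neighbor Search in High Dimensions*. Manuscript, 2026.

[VC71] Vladimir N. Vapnik and Alexey Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2), 1971.
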